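# Two cuts suffice for the SOC-RLT bound of the Celis-Dennis-Tapia problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Celis-Dennis-Tapia (CDT) problem asks for the minimum of a quadratic function over the intersection of two ellipsoids. Its SOC-RLT relaxation adds to the Shor relaxation infinitely many linear inequalities, one for each pair of supporting hyperplanes of the two ellipsoids. We ask how many of them are needed to attain the bound, and prove that the answer is two, in every dimension. It follows that the SOC-RLT bound lies between the best one-cut and the best two-cut Lagrangian bounds of Consolini and Locatelli. Outside a set of objectives of codimension at least two, two cuts strictly improve on it whenever it is not exact. We also show that the nonconvex problem of choosing the inequalities has at most three stationary values, and that the SOC-RLT relaxation always has an optimal solution of rank at most five. The numbers two and five are both best possible.

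## 1. Introduction

We consider the CDT problem in the form

$$
p^\star=\min\{f(x):\ g(x)\le 0,\ h(x)\le 0\},\qquad g(x)=\|x\|^2-1,\quad h(x)=\|Bx+b\|^2-1, \tag{1.1}
$$

where $x\in\mathbb R^n$, $n\ge2$, $f$ is a quadratic function and $B$ is nonsingular. Let $G=\{g\le0\}$ and $H=\{h\le0\}$. Throughout, we assume that the interiors of $G$ and $H$ intersect. A *cut* of an ellipsoid is an affine function which is nonnegative on it. The cones of cuts of $G$ and $H$ are denoted by $G^*$ and $H^*$.

The problem goes back to [8]. It can be solved in polynomial time [3, 9, 15], but those algorithms are expensive, and much work has been devoted to lower bounds. The instances for which the Shor bound is exact are characterized in [1].

In [5] the Shor relaxation is strengthened by linearizing all products $m\ell\ge0$ with $m\in G^*$ and $\ell\in H^*$. Each product gives an RLT inequality, and those with a fixed $\ell$ form one second-order cone constraint. The resulting SOC-RLT bound is computed by repeated separation. Further strengthenings are given in [2, 17] and, through the Lorentz separable cone, in [6]. In [18] second-order cone constraints are combined with a splitting of the feasible region.

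Consolini and Locatelli [10] follow a different route. They dualize $h$ and keep one or two cuts of $H$ as constraints of the Lagrangian subproblem. In their running example one adjusted cut gives exactly the SOC-RLT bound. In their experiments two adjusted cuts solve 211 of the 212 instances left unsolved in [5]. They leave open how their bounds are related to the semidefinite ones.

In this paper we ask a question which does not seem to have been raised: *how many of the infinitely many RLT inequalities are ever needed?* Carathéodory's theorem gives a number which grows with $n$, and we know of no earlier bound independent of $n$.

Let $R$ be the SOC-RLT bound, $R_k$ the best bound obtained from $k$ RLT inequalities, and $C_k$ the best Lagrangian bound obtained from $k$ cuts. We prove that, for every instance,

$$
R_0\ \le\ R_1=C_1\ \le\ R_2=R\ \le\ C_2\ \le\ p^\star. \tag{1.2}
$$

The equality $R_1=C_1$ is a consequence of [16]. The main new fact is $R_2=R$.

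The paper is organized as follows. Section 2 contains a general result about second moments, which is the core of the argument. Section 3 defines the bounds and introduces a running example. In Section 4 we classify the stationary points of the problem defining $R_k$ and derive (1.2). In Section 5 we prove that, generically, $R<p^\star$ implies $R<C_2$. Section 6 gives the sharp rank bound.

## 2. Active products of cuts of two balls

Let $\mathcal L=\{(t,y)\in\mathbb R^{n+1}:t\ge\|y\|\}$ be the Lorentz cone, and set

$$
e=(1,0),\qquad J=\operatorname{diag}(1,-I),\qquad [u,v]=u^\top Jv .
$$

The adjoint of a matrix $T$ for this form is $T^\sharp=JT^\top J$. In this section $F^\perp$ denotes the orthogonal complement for $[\cdot,\cdot]$. A subspace $F$ is *timelike* if it contains some $v$ with $[v,v]>0$. In that case $\mathbb R^{n+1}=F\oplus F^\perp$, and $|\eta|=\sqrt{-[\eta,\eta]}$ is a Euclidean norm on $F^\perp$.

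Suppose that $T^\sharp T$ is the identity on a timelike subspace $F$, and let $F'=TF$. Then $[Tv,Tv']=[v,v']$ for all $v\in F$ and all $v'$. Hence $T$ and $T^\sharp$ are mutually inverse isometries between $F$ and $F'$, and

$$
TF^\perp\subset F'^\perp,\qquad T^\sharp F'^\perp\subset F^\perp . \tag{2.1}
$$

Let $\mathcal W$ be the set of matrices

$$
W=\tau\,\mathbb E\big[(1,U)(1,V)^\top\big],
$$

where $\tau>0$ and $U,V$ are random vectors in $\mathbb R^n$ with $\mathbb E\|U\|^2\le1$ and $\mathbb E\|V\|^2\le1$. We call $W$ *regular* if $\|\mathbb EU\|<1$ and $\|\mathbb EV\|<1$. By mixing distributions, $\mathcal W$ is closed under addition, and a sum is regular if one of its terms is.

The following lemma rests on a covariance inequality. The same inequality appears in entanglement theory [19] and, for Lorentz separable matrices, in [6, Lemma 4].

**Lemma 2.1.** *Let $W\in\mathcal W$ be regular and let $T=JW$. Then $T^\sharp T$ is not the identity on any three-dimensional timelike subspace.*

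*Proof.* We have

$$
[e,Te]=\tau,\qquad [Te,Te]=\tau^2(1-\|\mathbb EU\|^2),\qquad [T^\sharp e,T^\sharp e]=\tau^2(1-\|\mathbb EV\|^2),
$$

and all three numbers are positive. For $u=(0,\tilde u)$ and $v=(0,\tilde v)$, set

$$
D(u,v)=[u,Te][e,Tv]-[e,Te][u,Tv]=-\tau^2\operatorname{Cov}(\tilde u^\top U,\tilde v^\top V).
$$

If $\tilde u_1,\tilde u_2$ are orthonormal, then $\sum_i\operatorname{Var}(\tilde u_i^\top U)\le1-\|\mathbb EU\|^2$, and likewise for $V$. Thus, for orthonormal pairs, the Cauchy-Schwarz inequality gives

$$
D(u_1,v_1)+D(u_2,v_2)\le\sqrt{[Te,Te]\,[T^\sharp e,T^\sharp e]}. \tag{2.2}
$$

By contradiction, let $T^\sharp T$ be the identity on a three-dimensional timelike subspace $F$, and let $F'=TF$. Write

$$
e=\alpha(\xi+\eta)=\alpha'(\xi'+\eta'),
$$

where $\alpha,\alpha'>0$, $\xi\in F$, $\eta\in F^\perp$, $\xi'\in F'$, $\eta'\in F'^\perp$ and $[\xi,\xi]=[\xi',\xi']=1$. Since $[e,e]>0$, we have $|\eta|<1$ and $|\eta'|<1$.

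Set $\theta=-[\eta',T\eta]$. By (2.1), $|\theta|\le|T\eta|$ and $|\theta|\le|T^\sharp\eta'|$. Therefore

$$
0<[Te,Te]=\alpha^2(1-|T\eta|^2)\le\alpha^2(1-\theta^2),
$$

and similarly $[T^\sharp e,T^\sharp e]\le\alpha'^2(1-\theta^2)$. So $|\theta|<1$, and the right-hand side of (2.2) is at most $\alpha\alpha'(1-\theta^2)$.

Choose an orthonormal basis $u_1,u_2$ of $F'\cap\xi'^\perp$ such that $T\xi=c\xi'+\sigma u_1$, where $c^2-\sigma^2=1$. Define $v_1,v_2\in F$ by

$$
Tv_1=\sigma\xi'+cu_1,\qquad Tv_2=u_2 .
$$

These form an orthonormal basis of $F\cap\xi^\perp$. All four vectors are orthogonal to $e$, so (2.2) applies to them. We compute

$$
[e,Te]=\alpha\alpha'(c-\theta),\qquad [u_1,Te]=-\alpha\sigma,\qquad [e,Tv_1]=\alpha'\sigma,
$$
$$
[u_1,Tv_1]=-c,\qquad [u_2,Te]=0,\qquad [u_2,Tv_2]=-1 .
$$

Hence $D(u_1,v_1)=\alpha\alpha'(1-c\theta)$ and $D(u_2,v_2)=\alpha\alpha'(c-\theta)$. Inequality (2.2) now gives $(1+c)(1-\theta)\le1-\theta^2$, that is, $c\le\theta$. This contradicts $[e,Te]>0$. ∎

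**Definition 2.2.** A *contact* of $W$ is a pair $(u,v)$ of nonzero vectors of $\mathcal L$ such that $Wv\in\mathcal L$, $W^\top u\in\mathcal L$ and $u^\top Wv=0$. We identify contacts which differ by positive scalings of $u$ and $v$.

If $W$ is regular, then $Wv$ and $W^\top u$ have positive first entries. Two nonzero vectors of $\mathcal L$ have zero Euclidean inner product only if both lie on $\partial\mathcal L$ and one is a positive multiple of $J$ times the other. So every contact of a regular $W$ satisfies

$$
[u,u]=[v,v]=0,\qquad Wv=\alpha Ju,\qquad W^\top u=\beta Jv,\qquad\alpha,\beta>0. \tag{2.3}
$$

In particular, each of $u$ and $v$ determines the other. The next proposition shows that two contacts force all the remaining inequalities to hold.

**Proposition 2.3.** *If a regular $W\in\mathcal W$ has two distinct contacts, then it has no other contact, and $u^\top Wv\ge0$ for all $u,v\in\mathcal L$.*

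*Proof.* Let $(u_i,v_i)$, $i=1,2$, be the contacts, with constants $\alpha_i,\beta_i$ in (2.3). Since they are distinct, $[u_1,u_2]>0$ and $[v_1,v_2]>0$. Computing $u_2^\top Wv_1$ and $u_1^\top Wv_2$ in two ways gives

$$
\alpha_1[u_1,u_2]=\beta_2[v_1,v_2],\qquad \alpha_2[u_1,u_2]=\beta_1[v_1,v_2].
$$

Thus $\alpha_1\beta_1=\alpha_2\beta_2$. After scaling $W$ and the $u_i$, the matrix $T=JW$ satisfies $Tv_i=u_i$ and $T^\sharp u_i=v_i$. So $T^\sharp T$ is the identity on the timelike plane $F=\operatorname{span}(v_1,v_2)$.

Let $\rho$ be the operator norm of $T:F^\perp\to F'^\perp$. We claim that $\rho<1$. Assume that $\rho\ge1$, and take a nonzero $\zeta\in F^\perp$ with $T^\sharp T\zeta=\rho^2\zeta$. The matrix

$$
W_0=\frac{(Ju_1)(Jv_2)^\top+(Ju_2)(Jv_1)^\top}{[v_1,v_2]}
$$

belongs to $\mathcal W$, because each term comes from constant unit vectors $U,V$. Moreover, $JW_0$ agrees with $T$ on $F$ and vanishes on $F^\perp$.

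Hence $W_1=\rho^{-1}W+(1-\rho^{-1})W_0$ is a regular element of $\mathcal W$, and $T_1=JW_1$ equals $T$ on $F$ and $T/\rho$ on $F^\perp$. Then $T_1^\sharp T_1$ is the identity on $F\oplus\mathbb R\zeta$, which contradicts Lemma 2.1. This proves the claim.

Now let $v\in\mathcal L$ be nonzero, with component $\eta$ in $F^\perp$. Then

$$
[Tv,Tv]\ge[v,v]+(1-\rho^2)|\eta|^2\ge0,\qquad [u_1+u_2,Tv]=[v_1+v_2,v]>0 .
$$

So $Tv\in\mathcal L$, hence $Wv\in\mathcal L$, and $u^\top Wv\ge0$ for all $u\in\mathcal L$.

If $v$ belongs to a contact, then $[Tv,Tv]=0$ by (2.3). This forces $\eta=0$ and $[v,v]=0$, so $v$ is a multiple of $v_1$ or of $v_2$. ∎

**Remark 2.4.** Linear maps which preserve $\mathcal L$ are well studied (see [12]), and in general they can have many contacts. For instance, $(v,v)$ is a contact of $J$ for every nonzero $v\in\partial\mathcal L$. The second-moment conditions are what exclude this.

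## 3. Lower bounds obtained from products of cuts

For a closed set $X\supset H$, the Lagrangian bound of [10] is

$$
\bar p_X=\max_{\lambda\ge0}p_X(\lambda),\qquad p_X(\lambda)=\min_{x\in G\cap X}f(x)+\lambda h(x).
$$

We let $C_k$ be the supremum of $\bar p_X$ over the sets $X=\{\ell_1\ge0,\dots,\ell_k\ge0\}$ with $\ell_i\in H^*$. Clearly $C_k\le C_{k+1}\le p^\star$.

**Observation 3.1.** If $f+\lambda h$ equals $\gamma$ at two points $z,x\in G\cap X$ with $h(z)\le0\le h(x)$, then $\bar p_X\le\gamma$. Indeed, $z$ shows that $p_X(\lambda')\le\gamma$ for $\lambda'\ge\lambda$, and $x$ shows it for $\lambda'\le\lambda$.

Write $\hat x=(1,x)$. For a quadratic function $q(x)=\hat x^\top M_q\hat x$, with $M_q$ symmetric, and a symmetric matrix $Y$, set $Y(q)=\operatorname{tr}(M_qY)$. A *Shor matrix* is a matrix $Y\succeq0$ with $Y(1)=1$, $Y(g)\le0$ and $Y(h)\le0$. These matrices form a compact set. The SOC-RLT bound of [5] is

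$$
R=\min\{Y(f):\ Y\text{ is a Shor matrix},\ \ Y(m\ell)\ge0\ \ \forall m\in G^*,\ \ell\in H^*\}. \tag{3.1}
$$

The cuts of $G$ and $H$ are the functions

$$
m(x)=u^\top(1,x),\qquad \ell(x)=v^\top(1,Bx+b),\qquad u,v\in\mathcal L. \tag{3.2}
$$

We write $\mathbf m,\boldsymbol\ell$ for their coefficient vectors with respect to $\hat x$, so that $Y(m\ell)=\mathbf m^\top Y\boldsymbol\ell$.

Every Shor matrix is the moment matrix of a possibly degenerate Gaussian vector $U$. Taking $V=BU+b$ and $\tau=1$, we get a matrix $W_Y\in\mathcal W$ with

$$
Y(m\ell)=u^\top W_Yv .
$$

If $\operatorname{rank}Y\ge2$, then neither $U$ nor $V$ is constant, so $W_Y$ is regular.

We define the best bound obtained from $k$ RLT inequalities in dual form:

$$
\begin{array}{rl}
R_k=\max&\gamma\\
&f-\gamma=s-\lambda h-\mu g+\sum_{i=1}^k m_i\ell_i,\\
&M_s\succeq0,\quad\lambda,\mu\ge0,\quad m_i\in G^*,\quad\ell_i\in H^*.
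\end{array} \tag{3.3}
$$

At a feasible point of (3.3), every Shor matrix with $Y(m_i\ell_i)\ge0$ for $i=1,\dots,k$ satisfies $Y(f)\ge\gamma$. In particular, $R_k\le R\le p^\star$.

We use two published results.

* **(A)** (Sturm and Zhang [16].) Let $\ell$ be affine and positive at some interior point of $G$. A quadratic function which is nonnegative on $G\cap\{\ell\ge0\}$ has the form $s-\mu g+m\ell$, with $M_s\succeq0$, $\mu\ge0$ and $m\in G^*$.
* **(B)** (Consolini and Locatelli [10].) If the Shor bound is smaller than $p^\star$, then it is smaller than $C_1$.

The following proposition collects some standard facts.

**Proposition 3.2.** *Let $\nu=(n+1)(n+2)/2$.*

*i) The maximum in (3.3) is attained, $R_0$ is the Shor bound, and $R_\nu=R$.*

*ii) $R_k\le C_k$ for all $k$, and $R_1=C_1$.*

*Proof.* i) Let $\mathcal K_k$ be the cone of right-hand sides in (3.3). Every summand is nonnegative on $G\cap H$, which has nonempty interior. Integrating over $G\cap H$ shows that each summand stays bounded along a convergent sequence in $\mathcal K_k$. After normalizing the $m_i$ we can pass to a limit, so $\mathcal K_k$ is closed. Problem (3.3) is feasible (take $\mu$ large and then $\gamma$ very negative) and bounded, so its maximum is attained.

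The cone $\mathcal K_0$ is convex, and so is $\mathcal K_\nu$ by Carathéodory's theorem. A nonzero $Y\succeq0$ with $Y(g)\le0$ has $Y(1)>0$. Hence the duals of these two cones are generated by the Shor matrices and by the feasible matrices of (3.1), respectively. The bipolar theorem gives both equalities.

ii) A feasible point of (3.3) gives $f+\lambda h\ge\gamma$ on $G\cap\{\ell_1,\dots,\ell_k\ge0\}$, so $R_k\le C_k$. Conversely, let $X=\{\ell\ge0\}$ with $\ell\in H^*$ nonzero. Applying (A) to $f+\lambda h-p_X(\lambda)$ gives $p_X(\lambda)\le R_1$. ∎

All these bounds are invariant under affine changes of variables and positive scalings of $g$ and $h$. We use this freedom in the examples.

**Example 3.3.** Let $x=(y,t)\in\mathbb R\times\mathbb R^{n-1}$, let $1\le j\le n-1$, and set

$$
g=(y+4)^2+\|t\|^2-25,\qquad h=(y-4)^2+\|t\|^2-25,\qquad f_j=-16y^2-9\sum_{i\le j}t_i^2 .
$$

Feasible points satisfy $|y|\le1$ and $\|t\|^2\le9-8|y|-y^2$. Thus $f_j\ge-81+72|y|-7y^2\ge-81$, and $p^\star=-81$ is attained at $y=0$, $t=(3,0,\dots,0)$. The identity

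$$
f_j+88=9\sum_{i>j}t_i^2-\tfrac92h-\tfrac92g+7(1-y)(1+y)
$$

shows that $C_1\ge-88$.

The function $f_j+\frac92h$ equals $-88$ at $z=(1,0)\in G\cap H$. It also equals $-88$ on the sphere

$$
\{y=-1,\ \|t\|=4,\ t_i=0\text{ for }i>j\}\subset G\setminus H,
$$

whose center $(-1,0)$ lies in $H$. Any $j$ homogeneous linear inequalities in $\mathbb R^j$ have a nonzero solution, so any $j$ cuts of $H$ leave some point of this sphere in $X$. By Observation 3.1,

$$
C_1=\dots=C_j=-88 .
$$

## 4. Attaining the SOC-RLT bound with two products

Problem (3.3) is not convex. We call one of its feasible points a *KKT point* if there is a Shor matrix $Y$, its multiplier, such that

$$
Y(s)=\lambda Y(h)=\mu Y(g)=0, \tag{4.1}
$$
$$
Y(m_i\ell_i)=0,\qquad Y(m\ell_i)\ge0,\qquad Y(m_i\ell)\ge0\qquad\forall i,\ \forall m\in G^*,\ \forall\ell\in H^*. \tag{4.2}
$$

These conditions imply $Y(f)=\gamma$ and $\operatorname{range}Y\subset\ker M_s$. Condition (4.2) says that every nonzero product $m_i\ell_i$ is a contact of $W_Y$.

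Every local maximizer of (3.3) is a KKT point. Indeed, decreasing $\gamma$ by $2$ and increasing $\mu$ by $1$ adds the identity matrix to $M_s$, so Robinson's constraint qualification holds (see [4]).

We first describe the KKT points with a single product. They have the configuration at which the cut adjustment stops in the example of [10]. The Lagrangian subproblem has one minimizer inside $H$, and two others on opposite sides of the point of tangency.

**Lemma 4.1.** *Consider a KKT point with a single nonzero product $m\ell$ and with $\operatorname{rank}Y\ge2$. Then $m$ has exactly one zero $z$ in $G$, and $\ell$ has exactly one zero $w$ in $H$. Both points lie in $G\cap H$, and $s(z)=s(w)=0$.*

*If moreover $\gamma<p^\star$, then $\lambda,\mu>0$, $h(z)<0$, $g(w)<0$, and $s$ and $\ell$ vanish on a line $w+\mathbb Rd$.*

*Proof.* By (2.3), $m$ and $\ell$ support $G$ and $H$ at points $z\in\partial G$ and $w\in\partial H$. Moreover, $Y\boldsymbol\ell$ and $Y\mathbf m$ are positive multiples of $\hat z$ and $\hat w$, respectively. Hence $s(z)=s(w)=0$.

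Since $\mathbf m^\top Y\boldsymbol\ell=0$, the matrix

$$
Y_0=Y-\frac{Y\boldsymbol\ell\boldsymbol\ell^\top Y}{\boldsymbol\ell^\top Y\boldsymbol\ell}-\frac{Y\mathbf m\mathbf m^\top Y}{\mathbf m^\top Y\mathbf m}
$$

is positive semidefinite and annihilates $\mathbf m$ and $\boldsymbol\ell$. Thus $Y=\alpha\hat z\hat z^\top+\beta\hat w\hat w^\top+Y_0$ with $\alpha,\beta>0$.

By tangency, $M_g$ is positive semidefinite on $\{y:\mathbf m^\top y=0\}$, and $M_h$ on $\{y:\boldsymbol\ell^\top y=0\}$. So $Y_0(g)\ge0$ and $Y_0(h)\ge0$. From

$$
0\ge Y(g)=\beta g(w)+Y_0(g),\qquad 0\ge Y(h)=\alpha h(z)+Y_0(h)
$$

we conclude that $z,w\in G\cap H$.

Now let $\gamma<p^\star$. The values $f(z)=\gamma-\lambda h(z)$ and $f(w)=\gamma-\mu g(w)$ are at least $p^\star$, which gives the four strict inequalities. Then $Y(g)=0$ by (4.1), so $Y_0\ne0$.

Take a nonzero $y\in\operatorname{range}Y_0$ with first entry $y_0$, and write $y-y_0\hat w=(0,d)$. We have $d\neq0$, because $\mathbf m^\top y=0$ while $m(w)>0$. Both $\hat w$ and $(0,d)$ lie in $\ker M_s$ and are orthogonal to $\boldsymbol\ell$. This gives the line. ∎

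We can now classify all KKT points.

**Proposition 4.2.** *Consider a KKT point of (3.3), for any $k$. Let $u_i,v_i$ represent $m_i,\ell_i$ as in (3.2), and let $\kappa$ be the rank of $Z=\sum_iu_iv_i^\top$. Then $\kappa\le2$, the sum $\sum_i m_i\ell_i$ can be written with $\kappa$ products of cuts, and*

$$
\gamma=\begin{cases}R_0&\text{if }\kappa=0,\\ C_1&\text{if }\kappa=1,\\ R&\text{if }\kappa=2.\end{cases}
$$

*Proof.* First let $Y=\hat x\hat x^\top$ have rank one. Then $x$ is feasible and $f(x)=\gamma$, so $\gamma=p^\star$. Each product has a factor vanishing at $x$. The cuts of $G$ vanishing at $x$ form at most one ray, and the same holds for $H$. Collecting terms, $Z$ is a sum of two matrices $uv^\top$ with $u,v\in\mathcal L$. If $\kappa=1$, then

$$
Z=\frac{(Ze)(Z^\top e)^\top}{e^\top Ze}
$$

is a single such matrix. In all cases $p^\star=\gamma\le R_\kappa\le R\le p^\star$, and the claim follows.

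Now let $\operatorname{rank}Y\ge2$. By Proposition 2.3, $W_Y$ has at most two contacts. We discard the zero products and merge those which correspond to the same contact. Three cases remain.

**Case 1: no product is left.** Then $\kappa=0$ and $\gamma\le R_0\le Y(f)=\gamma$.

**Case 2: one product is left.** Then $\kappa=1$ and $\gamma\le C_1$. If $\gamma=p^\star$ we are done. Otherwise, the line in Lemma 4.1 meets $\partial G$ at two points $x^\pm$, on opposite sides of $w$. The function

$$
f+\lambda h-\gamma=s-\mu g+m\ell
$$

vanishes at $z$ and at $x^\pm$, and $h(x^\pm)\ge0$ because $\ell(x^\pm)=0$. Every cut of $H$ is nonnegative at $z$ and $w$, hence also at one of $x^\pm$. Observation 3.1 gives $C_1\le\gamma$.

**Case 3: two products are left.** By (2.3), $u_1,u_2$ are linearly independent and so are $v_1,v_2$. Hence $\kappa=2$. By Proposition 2.3, $Y$ is feasible for (3.1). Thus $R\le Y(f)=\gamma\le R$. ∎

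Our main result follows.

**Proposition 4.3.** *For every CDT instance $R_2=R$, and (1.2) holds. Moreover, at any feasible matrix of (3.1) of rank at least two, at most two nonzero RLT inequalities are active, up to scaling.*

*Proof.* Take an optimal solution of (3.3) with $k=\nu$ and an optimal matrix $Y$ of (3.1). By Proposition 3.2,

$$
0=Y(f)-R=Y(s)-\lambda Y(h)-\mu Y(g)+\sum_iY(m_i\ell_i).
$$

All terms are nonnegative, so all vanish, and we have a KKT point with multiplier $Y$. By Proposition 4.2 it can be written with at most two products. Hence $R_2=R$, and the rest of (1.2) follows from Proposition 3.2.

Finally, an inequality which is active at a feasible matrix is a contact, so the last claim follows from Proposition 2.3. ∎

The two inequalities depend on $f$. If an optimal $Y$ has rank at least two, they can be taken to be the inequalities active at $Y$.

**Example 3.3 (continued).** For $j=1$ we have

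$$
2(f_1+81)=(9-4y-3t_1)(9+4y+3t_1)+(9-4y+3t_1)(9+4y-3t_1).
$$

In each product the first factor is a cut of $G$ and the second is a cut of $H$. Therefore

$$
R_1=C_1=-88<-81=R .
$$

Both $C_1$ and $R$ are continuous in $f$. So in every dimension $n\ge2$ there is an open set of objectives for which neither one product nor one cut reaches the SOC-RLT bound.

**Remark 4.4.** Problem (3.3) is a factorized formulation in the spirit of Burer and Monteiro [7], and here first-order conditions already certify global optimality. For $k=1$, any KKT point with a nonzero product gives a globally best cut. For $k=2$, any KKT point with $\kappa=2$ solves the SOC-RLT relaxation, and no separation problem has to be solved to verify this.

**Remark 4.5.** For $N$ ellipsoids with a common interior point, the bound obtained from the RLT inequalities of all pairs of distinct ellipsoids is attained with $N(N-1)$ of them. Indeed, the proof of Proposition 3.2 gives a dual solution containing a finite sum $\Phi$ of products for each pair. The SOC-RLT bound of the objective $\Phi$ over that pair is nonnegative. So Proposition 4.3 rewrites $\Phi$ as a right-hand side of (3.3) with two products.

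## 5. Improving the SOC-RLT bound through two linear cuts

We now show that the inequality $R\le C_2$ is almost always strict when $R<p^\star$.

Fix $G$ and $H$. Let $\Sigma$ be the set of quadratic functions $\gamma+s-\lambda h-\mu g+m\ell$ for which there is a three-dimensional affine subspace $E$ such that:

* $M_s\succeq0$ and $s$ vanishes on $E$;
* the nonzero cuts $m\in G^*$ and $\ell\in H^*$ vanish at points of $E\cap\partial G$ and $E\cap\partial H$, respectively.

**Lemma 5.1.** *The set $\Sigma$ is semialgebraic and has codimension at least two in the space of quadratic functions. It is empty if $n=2$.*

*Proof.* The case $n=2$ is clear. For $n\ge3$, the subspace $E$ depends on $4(n-3)$ parameters. The function $s$ is a quadratic form in $n-3$ affine functions defining $E$, which gives $(n-3)(n-2)/2$ parameters. Each point of tangency gives at most two. The numbers $\gamma,\lambda,\mu$ and the scale of $m\ell$ give four more. So $\Sigma$ is a semialgebraic image of a set of dimension at most

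$$
4(n-3)+\frac{(n-3)(n-2)}2+8=\nu-2 .\qquad∎
$$

**Proposition 5.2.** *If $f\notin\Sigma$ and $R<p^\star$, then $C_2>R$.*

*Proof.* Take the KKT point and the matrix $Y$ from the proof of Proposition 4.3. Since $R<p^\star$, we have $\operatorname{rank}Y\ge2$, so one of the three cases in the proof of Proposition 4.2 occurs. Case 1 would give $C_1\le R=R_0<p^\star$, contrary to (B). Set $q=f+\lambda h-R$.

**Two products.** Here $q=s-\mu g+m_1\ell_1+m_2\ell_2$. Let $X=\{\ell_1\ge0,\ell_2\ge0\}$, so that $q\ge0$ on $G\cap X$.

On $G\cap\partial H$ we have $q=f-R>0$. On $G\cap\operatorname{int}H$ both $\ell_i$ are positive and $m_1,m_2$ have no common zero, so again $q>0$. Thus $q>0$ on the compact set $G\cap H$. For small $\delta>0$ it follows that $q+\delta h>0$ on all of $G\cap X$. Hence $p_X(\lambda+\delta)>R$.

**One product.** Here $q=s-\mu g+m\ell$. Let $z,w,d$ be as in Lemma 4.1. The zero set of $s$ is an affine subspace containing $z$ and the line $w+\mathbb Rd$, and $\ell(z)>0$. Since $f\notin\Sigma$, this subspace is a plane, and it meets $\{\ell=0\}$ exactly in that line.

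Consider the compact set

$$
S=\{x\in G:\ h(x)\ge0,\ q(x)\le0\}.
$$

If $x\in S$ and $\ell(x)\ge0$, then $s(x)=g(x)=m(x)\ell(x)=0$. Since $h(z)<0$, we have $x\ne z$, so $\ell(x)=0$. Thus $x$ lies on the line, and $x\ne w$ because $g(w)<0$. In summary, $\ell\le0$ on $S$, with equality only at points $w+td$ with $t\ne0$.

Let $A=B^\top B$. For each $y\in\mathbb R^n$, the function

$$
\ell_y(x)=(x-y)^\top A(x-y)-h(x)
$$

is a cut of $H$, and $\ell_w$ is a positive multiple of $\ell$. Set $\psi(x)=2d^\top A(x-w)$. By the previous paragraph, $|\ell_w|+|\psi|\ge c$ on $S$ for some $c>0$. For small $\varepsilon\in(0,1)$ we then have, on $S$,

$$
\min\{\ell_{w+\varepsilon d},\ \ell_{w-\varepsilon d}\}=\ell_w-\varepsilon|\psi|+\varepsilon^2d^\top Ad\le-\varepsilon c+\varepsilon^2d^\top Ad<0 .
$$

So the set $X$ defined by these two cuts does not meet $S$.

On $G\cap X$ we now have $q>0$ where $h\ge0$, and $q\ge0$ where $h<0$. By compactness, $q-\delta h>0$ on $G\cap X$ for small $\delta\in(0,\lambda)$. Hence $p_X(\lambda-\delta)>R$. ∎

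**Example 3.3 (continued).** For $j\ge2$, relation (1.2) gives $R=C_2=-88<p^\star$. So for $n\ge3$ the exceptional set cannot be dropped.

The example also shows that our result does not extend to the stronger Lorentz separable relaxation of [6]. That relaxation imposes $Y(\beta(x,x))\ge0$ for every bi-affine function $\beta$ which is nonnegative on $G\times H$. We have $3\|t\|\le9-4y$ on $G$ and $3\|t'\|\le9+4y'$ on $H$, so one such function is

$$
\beta(x,x')=(9-4y)(9+4y')-9\sum_{i\le j}t_it_i' .
$$

Since $\beta(x,x)=f_j+81$, that relaxation is exact here. For $j=n-1$, even $n-1$ cuts fail to match it.

## 6. Rank of the optimal solutions

The Shor relaxation of (1.1) has an optimal solution of rank at most two, by the bound of [13]. That argument counts constraints, so it does not apply directly to (3.1). Nor is it enough to apply it with the two inequalities of Proposition 4.3, because the resulting matrix may violate the other ones. Proposition 2.3 overcomes this difficulty.

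**Proposition 6.1.** *Problem (3.1) always has an optimal solution of rank at most five.*

*Proof.* The feasible matrices of rank at most five form a compact set, $R$ is continuous in $f$, and the complement of $\Sigma$ is dense. So we may assume that $f\notin\Sigma$. If $R=p^\star$, there is an optimal solution of rank one. Otherwise we are in one of the two cases in the proof of Proposition 5.2.

With one product, the zero set of $s$ is a plane. Hence $\operatorname{rank}Y\le\dim\ker M_s=3$.

With two products, let $\Pi$ be the orthogonal projector onto the span of the four vectors $Y^{1/2}\mathbf m_i$, $Y^{1/2}\boldsymbol\ell_i$. Set $Y_1=Y^{1/2}\Pi Y^{1/2}$ and $Y_0=Y-Y_1$. Then $\operatorname{rank}Y_1\le4$, and $Y_0\succeq0$ annihilates the $\mathbf m_i$ and the $\boldsymbol\ell_i$.

By Dines' theorem [11], the image of a real vector space under a pair of quadratic forms is a convex cone. So there is $y\in\operatorname{range}Y_0$ with

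$$
y^\top M_gy=Y_0(g),\qquad y^\top M_hy=Y_0(h).
$$

The matrix $Y'=Y_1+yy^\top$ has rank at most five. It agrees with $Y$ on $g$ and $h$, it satisfies $Y'\mathbf m_i=Y\mathbf m_i$ and $Y'\boldsymbol\ell_i=Y\boldsymbol\ell_i$, and its range lies in $\ker M_s$. Hence $Y'(f-R)=0$.

By (2.3), $Y\boldsymbol\ell_1$ and $Y\boldsymbol\ell_2$ are linearly independent, so $\operatorname{rank}Y'\ge2$. Thus $Y'/Y'(1)$ is a Shor matrix of rank at least two with the same two contacts. It is feasible by Proposition 2.3, and therefore optimal. ∎

The next example shows that five is best possible.

**Example 6.2.** Let $n=4$ and $x'=(x_2,x_3,x_4)$, and set

$$
P=3+2x_1,\qquad Q=3-2x_1,\qquad P'=2x_2+x_3+x_4,\qquad Q'=x_2+2x_3+x_4,
$$
$$
g=P'^2-P^2+\tfrac12(2+3x_1)^2+\tfrac14\big(\|x'\|^2-\tfrac16Q'^2\big),
$$
$$
h=Q'^2-Q^2+\tfrac12(2-3x_1)^2+\tfrac14\big(\|x'\|^2-\tfrac16P'^2\big).
$$

Both functions are strictly convex and negative at the origin. On $G$ we have $P^2\ge P'^2+\frac12(2+3x_1)^2$, so $P$ never vanishes there and $|P'|\le P$. Thus $m_\pm=P\pm P'$ are cuts of $G$. Likewise, $\ell_\pm=Q\mp Q'$ are cuts of $H$.

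The matrix $Y=I_5$ satisfies $Y(g)=Y(h)=0$ and $Y(m_\pm\ell_\pm)=0$. Moreover, $Y\boldsymbol\ell_\pm=3\hat z_\pm$ and $Y\mathbf m_\pm=3\hat w_\pm$, where

$$
z_\pm=\tfrac13(-2,\mp1,\mp2,\mp1)\in\partial G,\qquad w_\pm=\tfrac13(2,\pm2,\pm1,\pm1)\in\partial H .
$$

So the two products are contacts, and $Y$ is feasible by Proposition 2.3.

We claim that $Y$ is an extreme point of the feasible set. Let $Y\pm\Delta$ be feasible, with $\Delta$ small. Then $\Delta(1)=\Delta(g)=0$, and both matrices have the same two contacts as $Y$. By (2.3), the four independent vectors $\mathbf m_\pm,\boldsymbol\ell_\pm$ are eigenvectors of $\Delta$. Their eigenvalues coincide, because $\mathbf m_+^\top\mathbf m_-=7$ and $\mathbf m_\pm^\top\boldsymbol\ell_\mp=10$ are nonzero. Hence

$$
\Delta=\alpha I+\beta yy^\top,\qquad y=(0,0,1,1,-3).
$$

Now $\Delta(1)=0$ gives $\alpha=0$, and then $\Delta(g)=0$ gives $\beta=0$. This proves the claim.

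By Straszewicz's theorem [14, Theorem 18.6], an extreme point of a compact convex set is a limit of exposed points. Those close to $I_5$ have rank five. So for some objective the unique optimal solution of (3.1) has rank five.

## 7. Conclusions

We have shown that two RLT inequalities always attain the SOC-RLT bound of the CDT problem, while one does not suffice in general. This places the Lagrangian bounds of [10] on either side of the SOC-RLT bound. The best single cut never exceeds it. The best pair of cuts never falls below it, and generically improves on it whenever a gap remains. The same analysis classifies the KKT points of the factorized problem (3.3) and gives a sharp rank bound.

These results concern optimally chosen cuts. We have not proved that the two-cut adjustment procedure of [10] always reaches the value $R$, although it could be started from the two cuts of a solution of (3.3). A topic for future work is a fast local method for (3.3) with $k=2$, for which Proposition 4.2 supplies the certificate of global optimality.
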